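# What Is One Training Graph Worth? Topology-Optimal Generalization Bounds for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds for graph convolutional networks (GCNs) summarize a graph by one number, most recently the energy $\|L^{d-1}\mathbf 1\|_2^2$ of the propagated constant signal. We ask whether this number determines how much independent node noise a ReLU GCN can fit. It does so only at small margins. The general answer is the value $N$ of a convex program, which depends on the graph and on the margin-to-noise ratio. For well-spread, high-dimensional noise, the worst-case generalization gap of width-$h$ GCNs on $m$ training graphs has order $h/(mN)$. The upper and lower bounds hold on every graph and match up to absolute constants, including a constant rescaling of the margin. The upper bound extends to moderate input dimension at a logarithmic cost, and a PAC-Bayesian bound with the same $N$ holds for arbitrary independent bounded features. On vertex-transitive graphs, $N$ is the number of leading eigenvalues needed to collect a prescribed energy. Consequently, regular graphs with equal size, degree and spectral norm can differ in sample complexity by a factor proportional to the degree.

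## I. Introduction

A graph neural network applies the same weights at every node, so a large training graph should constrain those weights more than a small one. How much more depends on the topology. Aggregation can average out the noise at individual nodes, but it can also let a few hubs dictate the output. This paper quantifies these effects for graph classification, one graph at a time.

### A. Related Works

Liao et al. [3] extended the PAC-Bayesian margin bound of Neyshabur et al. [2] to GCNs, with a factor depending on the maximum degree. Sun and Lin [4] and Ju et al. [5] replaced that factor by the spectral norm of the propagation matrix. The lower bound in [5] concerns the complete graph with linear activations. Yi [1] proposed the finer factor $\frac1n\|L^{d-1}\mathbf 1\|_2^2$, together with a spectral bound built from graph filters. That derivation linearizes the network in its weights and removes the ReLU masks. We study its objects but do not use its theorems. Spectrum-dependent bounds for transductive learning appear in [6].

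Bounds that improve with graph size are known for random graph models. Maskey et al. [7], [8] treat finite mixtures of graphons. Keriven and Viegas [9] treat latent position graphs through bounded differences and covering numbers. In the contextual block model, one convolution reduces feature noise by the square root of the degree [10]. To our knowledge, no earlier work gives matching upper and lower bounds for fitting node noise on an arbitrary prescribed graph.

Outside graph learning, the closest result is the law of robustness of Bubeck and Sellke [11]. For a single node, Theorem 2(a) reduces to a margin version of their argument, which combines concentration with a net of weights. Applied directly to a graph, that argument gives only the lower estimate of $N$ in Theorem 4(a), which can be loose by an unbounded factor. Lower bounds linear in the width are known for spectrally bounded fully connected networks [12].

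We also borrow three standard ideas: bounding node sensitivity by powers of the propagation matrix (e.g., [13]), splitting a noise sum into a small part and a concentrated part [14], and changing the density to pass from an $\ell_1$ norm to an $\ell_2$ norm [15].

### B. Motivation and Contributions

**Motivation.** Under the usual normalizations, the factor of [1] equals one on every regular graph, whatever its size. A distribution-free analysis cannot avoid this. If all nodes carry the same feature vector, a ReLU GCN outputs $\frac1n\mathbf 1^TL^{d-1}\mathbf 1$ times the output of the fully connected network with the same weights. On such inputs, the graph only changes the unit in which margins are measured.

This suggests giving each node its own randomness. *If the node features are conditionally independent, does the propagated constant signal determine how much noise a GCN can fit? If not, what does?*

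**Contributions.**

- **The optimal topological quantity.** We define a memorization cost $N(\varepsilon)$ and prove bounds in which $mN$ takes the place of the sample size, with no square root (Theorems 1 and 2). For well-spread noise, we prove a matching lower bound for every nonnegative propagation matrix (Theorem 3).
- **Spatial and spectral evaluation.** At small margins, $N$ is given exactly by the propagated constant signal. At larger margins, it depends on the leading singular values of a reweighted propagation matrix. For the vanilla GCN at a fixed margin, $N$ diverges with the number of nodes uniformly over all graphs. For the random walk GCN it need not (Theorem 4).

Section II sets up the model, Section III states the results, and Section IV proves them. Section V concludes, and the Appendix contains three lemmas.

**Notation.** The $v$-th row of a matrix $Y$ is $Y_v$. Its spectral norm, Frobenius norm and largest row norm are $\|Y\|_2$, $\|Y\|_F$ and $\|Y\|_{2,\infty}$. The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute constants, which we do not optimize.

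## II. Preliminaries

Let $L\in\mathbb R^{n\times n}$ have nonnegative entries, and let $X\in\mathbb R^{n\times h_0}$ satisfy $\|X\|_{2,\infty}\le B$. A GCN of depth $d\ge2$, with ReLU activation $\phi$ and nonzero weights $W_l\in\mathbb R^{h_{l-1}\times h_l}$, computes

$$H_0=X,\qquad H_l=\phi(LH_{l-1}W_l)\quad(l<d),\qquad f_w(X)^T=\tfrac1n\mathbf 1^TH_{d-1}W_d .$$

Put $h=\max_{l\ge1}h_l$, which excludes the input dimension. Let $P=\sum_lh_{l-1}h_l$ be the number of parameters, and let $s_l=\|W_l\|_F^2/\|W_l\|_2^2\le h$ be the stable ranks.

For a simple graph with adjacency matrix $A_G$, let $D_v$ be one plus the degree of $v$, and let $D=\operatorname{diag}(D_v)$.

**Vanilla GCN.** Here $L=D^{-1/2}(I+A_G)D^{-1/2}$. This matrix is symmetric, has spectral norm one, and fixes $D^{1/2}\mathbf 1$.

**Random Walk GCN.** Here $L=L_{\rm rw}=D^{-1}(I+A_G)$.

### A. Margins and Losses

Assume $\omega=\mathbf 1^TL^{d-1}\mathbf 1>0$, since otherwise the network is identically zero. The normalized margin on an input with label $y$ is

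$$M_w(X)=\frac{f_w(X)[y]-\max_{j\ne y}f_w(X)[j]}{B\,(\omega/n)\prod_l\|W_l\|_2}.$$

Thus a normalized margin $\rho$ corresponds to the usual margin $\gamma=\rho B(\omega/n)\prod_l\|W_l\|_2$.

A *template* consists of a graph, a label, and a feature distribution on the radius-$B$ ball for each node. We fix $m$ templates, which may all differ, and draw all rows of $X_1,\dots,X_m$ independently. With $X_i'$ a fresh copy of $X_i$, define

$$\hat{\mathcal L}_\rho(f_w)=\frac1m\sum_i\mathbb 1\{M_w(X_i)\le\rho\},\qquad \mathcal L_0(f_w)=\frac1m\sum_i\mathbb P\big(M_w(X_i')\le0\big).$$

Their difference measures overfitting to node noise.

If the samples are i.i.d. from a mixture of $T$ templates, our results apply conditionally on the templates drawn. With probability $1-\delta$, the population error of every classifier then exceeds its $\mathcal L_0$ by at most $\sqrt{(T\ln2+\ln(1/\delta))/(2m)}$. This follows from Hoeffding's inequality applied to each set of templates, and the extra term does not involve the network.

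**Well-spread noise.** The features are *$\sigma$-spread* if the law of every row satisfies the log-Sobolev inequality

$$\operatorname{Ent}(g^2)\le\frac{2\sigma^2B^2}{h_0}\,\mathbb E\|\nabla g\|_2^2\qquad\text{for all smooth }g.$$

Examples include:

- a deterministic vector;
- a Gaussian with covariance $\sigma^2B^2I/h_0$, conditioned on the ball;
- a fixed vector plus uniform noise on a sphere of radius $\sigma B/2$, in a subspace of dimension at least $h_0/4+2$.

Take $B=1$. By tensorization and the Herbst argument [16, Ch. 5], every function $g$ of the rows that is $1$-Lipschitz in Frobenius norm satisfies

$$\mathbb P(g-\mathbb Eg\ge t)\le e^{-h_0t^2/(2\sigma^2)},\qquad\operatorname{Var}g\le\sigma^2/h_0.\tag{1}$$

In particular, each centered row has mean squared norm at most $\sigma^2$.

### B. Memorization Cost

Define

$$a=\frac{(L^{d-2})^T\mathbf 1}{\omega},\qquad p=L^Ta,\qquad \nu=\frac1{\|p\|_2^2},\qquad \|Y\|_a=\sum_va_v\|Y_v\|_2 .$$

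The vector $p$ is a probability vector. For symmetric $L$, it is the propagated constant signal rescaled to sum to one, and $\nu=\omega^2/\|L^{d-1}\mathbf 1\|_2^2$.

For any entrywise nonnegative $A$, the triangle inequality gives $\|AY\|_a\le\sum_u(A^Ta)_u\|Y_u\|_2$. In particular,

$$\|LY\|_a\le\sum_up_u\|Y_u\|_2\le\min\big\{\|Y\|_{2,\infty},\ \nu^{-1/2}\|Y\|_F\big\}.\tag{2}$$

The *memorization cost* at level $\varepsilon>0$ is

$$N(\varepsilon)=\min\big\{\|Z\|_F^2:\ \|Z\|_2\le1,\ \|LZ\|_a\ge\varepsilon\big\},\tag{3}$$

with $N(\varepsilon)=\infty$ if no $Z$ is feasible. Here $Z$ has $n$ rows and any number of columns. In terms of $S=ZZ^T$, this is the convex program

$$\min\Big\{\operatorname{Tr}S:\ 0\preceq S\preceq I,\ \sum_va_v\sqrt{L_vSL_v^T}\ge\varepsilon\Big\}.$$

A finite value is therefore attained and is at most $n$. One can think of $Z$ as the noise that the first weight matrix lets through.

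When the templates have different graphs, $N$ and $\nu$ in the upper bounds denote the minima over templates, and $n$ denotes the maximum.

## III. Generalization Bounds

Throughout, $\rho,\delta\in(0,1)$ are fixed in advance. We use the remainder

$$\mathcal R(\tau)=e^{-c\tau}+\frac{\ln(2/\delta)}{m\tau},$$

which is $O(1/m)$ once $\tau\ge C\ln(2m/\delta)$.

**Theorem 1 (Independent features).** *With probability at least $1-\delta$, every $w$ satisfies*

$$\mathcal L_0(f_w)\le\hat{\mathcal L}_\rho(f_w)+O\left(\frac{d^2h\sum_ls_l}{\rho^4\,m\,N(\rho/100)}+\mathcal R(\rho^2\nu)\right).$$

*Proof.* See Section IV-A.

**Remark 1.** For a common graph, let $\Phi(w)=\prod_l\|W_l\|_2^2\sum_ls_l$ as in [1]. Then

$$\frac{d^2h\sum_ls_l}{\rho^2}=\frac{B^2d^2h\,(\omega/n)^2\,\Phi(w)}{\gamma^2},\qquad\Big(\frac\omega n\Big)^2\le\frac{\|L^{d-1}\mathbf 1\|_2^2}{n}\le\|L\|_2^{2d-2}.$$

The distribution-free PAC-Bayesian bounds divide a complexity of this kind by $m$ and take a square root. Under independence, Theorem 1 divides it by $m\rho^2N$ and takes no root.

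**Theorem 2 (Well-spread features).** *Suppose that the features are $\sigma$-spread.*

*(a) With probability at least $1-\delta$, every $w$ satisfies*

$$\mathcal L_0(f_w)\le\hat{\mathcal L}_\rho(f_w)+O\left(\frac{(P/h_0)\ln(2d/\rho)}{m\,N\big(\frac{\rho}{100\sigma}\big)}+\mathcal R\Big(\frac{h_0\rho^2\nu}{\sigma^2}\Big)\right).$$

*Here $P/h_0\le2h$ whenever $h_0\ge dh$.*

*(b) If $h_0\ge7mn$, then with probability at least $1-e^{-h_0/4}$, every $w$ of any width satisfies*

$$\mathcal L_0(f_w)\le\hat{\mathcal L}_\rho(f_w)+\frac{2s_1}{m\,N\big(\frac{\rho}{16\sigma}\big)}+e^{-h_0/4}.$$

*Proof.* See Section IV-B.

**Theorem 3 (Lower bound on every graph).** *There is an absolute constant $C$ with the following property. Fix $L$, $d$ and $\sigma\in(0,1]$, and put $N=N(C\rho/\sigma)$. Suppose that*

$$\max\{C,3N\}\le h\le mN,\qquad h_0\ge Ch\max\Big\{1,\frac{\sigma^{2/3}n}{N}\Big\},\qquad\frac{h_0\rho^2\nu}{\sigma^2}\ge1 .$$

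*Then there are $m$ $\sigma$-spread templates with propagation matrix $L$ such that, with probability at least $0.9$, some two-class GCN of depth $d$ and width at most $h$ satisfies*

$$\mathcal L_0(f_w)-\hat{\mathcal L}_\rho(f_w)\ge\frac{h}{24\,mN}.$$

*Proof.* See Section IV-C.

**Remark 2.** The range $3N\le h\le mN$ is the one in which $h/(mN)$ lies between $3/m$ and $1$. For large $h_0$, Theorem 3 matches Theorem 2(b) up to absolute constants in the gap and in the margin. For $\sigma\le(N/n)^{3/2}$, the dimension condition reduces to $h_0\ge Ch$. So the main term of Theorem 2(a) is sharp up to its logarithm even when $h_0$ is of order $dh$.

To evaluate $N$, define

$$\Lambda_r(A)=\max\{\operatorname{Tr}(A^TAS):0\preceq S\preceq I,\ \operatorname{Tr}S\le r\}.$$

This is the sum of the $r$ largest squared singular values of $A$, interpolated linearly between integers.

**Theorem 4 (Evaluation of the cost).**

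*(a) Spatial form. Always $N(\varepsilon)\ge\nu\varepsilon^2$, with equality for $\varepsilon\le\nu^{-1/2}$. Moreover, $N(\varepsilon)=\infty$ exactly when $\varepsilon>\|L\|_a$.*

*(b) Spectral form. We have $N(\varepsilon)=\min\{r:\kappa(r)\ge\varepsilon\}$, where*

$$\kappa(r)^2=\inf_\pi\Lambda_r(A_\pi),\qquad A_\pi=\operatorname{diag}\big(a_v/\sqrt{\pi_v}\big)L,$$

*and $\pi$ ranges over positive probability vectors. For the vanilla or random walk GCN on a regular graph, $\kappa(r)^2\le\Lambda_r(L)/n$. Equality holds if the graph is vertex-transitive.*

*(c) Normalization. For the vanilla GCN on any graph and at any depth, with $\bar D=\frac1n\sum_vD_v$,*

$$N(\varepsilon)\ge\frac{\varepsilon^4\omega}{16}\ge\frac{\varepsilon^4}{16}\max\Big\{\frac n{\bar D},\sqrt n\Big\}.$$

*For the random walk GCN on a star of any size, $N(\varepsilon)\le1$ for all $\varepsilon\le1/4$.*

*Proof.* See Section IV-D.

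**Remark 3.** For symmetric $L$ and $\rho/\sigma\le\nu^{-1/2}$, part (a) gives

$$\frac1{N(\rho/\sigma)}=\frac{\sigma^2B^2\prod_l\|W_l\|_2^2}{\gamma^2}\cdot\frac{\|L^{d-1}\mathbf 1\|_2^2}{n^2}.$$

This is the factor of [1] with a further gain of $1/n$. A network without ReLUs sees only $p^TX$, whose root mean square fluctuation is at most $\sigma B\nu^{-1/2}$. Fitting noise at much larger margins is therefore an effect of the ReLU masks.

**Remark 4.** Consider regular graphs with $D_v=D_0$ for all $v$. They share the same degrees, the same $\|L\|_2$ and the same $L^{d-1}\mathbf 1$, and all have $\|L\|_a=D_0^{-1/2}$. Take $\sqrt{2/n}\le\varepsilon\le D_0^{-1/2}$.

- For disjoint cliques, part (b) gives $N(\varepsilon)=n\varepsilon^2$.
- For a non-bipartite Ramanujan graph, all eigenvalues of $L$ but one have modulus at most $3/\sqrt{D_0}$. Hence $\Lambda_r(L)\le1+9r/D_0$, and $N(\varepsilon)\ge D_0n\varepsilon^2/18$.

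One expander is thus worth order $D_0$ unions of cliques. On regular graphs $N$ does not depend on $d$, so repeated smoothing gives no additional protection.

**Remark 5.** For the vanilla GCN, taking $\varepsilon=\nu^{-1/2}$ in (a) and (c) gives $\nu\ge n^{1/4}/4$. For fixed architecture and margin, the error term of Theorem 1 therefore tends to zero as $n\to\infty$, uniformly over all graphs and even for $m=1$. By Theorem 3 and the star example, the random walk GCN has no such guarantee.

## IV. Proofs

By homogeneity we take $B=1$. In the upper bounds we also take $\|W_l\|_2=1$ for all $l$, and call such weights normalized.

Let $\Psi_w(Y)$ be $n/\omega$ times the unnormalized margin obtained when the first preactivation is $Y$. Then $M_w(X)=\Psi_w(LXW_1)$. We omit the template index when possible, and write $\bar X=\mathbb EX$ and $\Xi=X-\bar X$.

Theorems 1 and 2(a) share a reduction. Put $\eta=\rho/100$, and let $\tau$ be the argument of $\mathcal R$ in the theorem concerned. We may assume that $\tau$ exceeds a large constant, since otherwise the bound is trivial.

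By Lemma 1 and (2), replacing row $u$ of $X$ changes $M_w$ by at most $4p_u$, and $M_w$ is $2\nu^{-1/2}$-Lipschitz. If $\mathbb EM_w>\rho/2$, McDiarmid's inequality or (1) therefore bounds the error probability on a fresh sample by $e^{-\tau/32}$.

Call sample $i$ *memorized* by $w$ if $M_w(X_i)>\rho$ while $\mathbb EM_w\le\rho/2$ under its template. Then

$$\mathcal L_0(f_w)\le\hat{\mathcal L}_\rho(f_w)+\frac{\#\{\text{memorized samples}\}}m+e^{-\tau/32}.\tag{4}$$

Given a splitting $L=L'+L''$, define

$$\Delta=\|L'\Xi\|_a,\qquad G_w(X)=\Psi_w\big((L'\bar X+L''X)W_1\big).$$

Lemma 1 gives $|M_w-G_w|\le2\Delta$ for all normalized $w$ simultaneously. Each splitting below will satisfy

$$\mathbb E\Delta\le2\eta,\qquad\mathbb P(\Delta>3\eta)\le e^{-c\tau}.\tag{5}$$

Call a sample *typical* if $\Delta\le3\eta$. By Lemma 2 with $Q=Q_0$, the fraction of atypical samples is $O(\mathcal R(\tau))$ with probability at least $1-\delta/2$. Every typical sample satisfies

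$$G_w(X_i)-\mathbb EG_w\ge M_w(X_i)-\mathbb EM_w-10\eta\tag{6}$$

for all normalized $w$. It remains to count the typical memorized samples.

If a template has infinite cost at the level $\varepsilon$ being used, then $\|L\|_a<\varepsilon$, and we take $L'=L$ and $L''=0$. This satisfies all the splitting estimates below. In that case $G_w$ is constant, so (6) shows that a typical sample cannot be memorized. We may thus construct the splittings for finite $N$.

### A. Spatial Splitting and Proof of Theorem 1

*1) Splitting.* Let $N=N(\eta)$. Call an entry $L_{vu}$ *dominant* if $L_{vu}>\eta^2(L\mathbf 1)_v$. Let $b_u$ be the sum of $a_vL_{vu}$ over the dominant entries of column $u$, so that $b_u\le p_u$.

Let $\mathcal U$ consist of $\lceil N\rceil-1$ nodes with the largest $b_u$. Let $L''$ keep the dominant entries in columns outside $\mathcal U$, and put $L'=L-L''$. Both matrices are nonnegative. Outside $\mathcal U$ we have $b_u\le1/\lceil N\rceil$, so

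$$\|L''^Ta\|_2^2=\sum_{u\notin\mathcal U}b_u^2\le\frac1{\max\{N,\nu\}}.\tag{7}$$

Let $\Pi_{\mathcal U}$ be the coordinate projection onto $\mathcal U$. Since $|\mathcal U|<N$, definition (3) gives $\|L\Pi_{\mathcal U}\|_a<\eta$. The non-dominant entries of row $v$ have Euclidean norm at most $\eta(L\mathbf 1)_v$, and $a^TL\mathbf 1=1$. Hence $\|L'\|_a\le2\eta$.

The rows of $\Xi$ are independent and centered, with mean squared norm at most one. Thus $\mathbb E\Delta\le\|L'\|_a\le2\eta$. Replacing row $u$ changes $\Delta$ by at most $2p_u$, so McDiarmid's inequality gives (5).

*2) Prior and posterior.* Put $\varsigma=\eta/(4d\sqrt h)$. Take the prior $Q_0=\mathcal N(0,\varsigma^2I)$ and the posterior $Q=\mathcal N(w,\varsigma^2I)$. Then

$$D_{\rm KL}(Q\|Q_0)=\frac{8d^2h\sum_ls_l}{\eta^2}.$$

Let $[\,\cdot\,]$ project every row onto the unit ball. For arbitrary weights $\tilde w$, define

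$$g_{\tilde w}(X)=\Psi_{\tilde w}\big(L'[\bar X\tilde W_1]+L''[X\tilde W_1]\big)$$

if $\prod_{l\ge2}\|\tilde W_l\|_2\le2$, and $g_{\tilde w}=0$ otherwise. The projection makes a bound on $\|\tilde W_1\|_2$ unnecessary, which removes the input dimension from the result.

Replacing row $u$ changes $g_{\tilde w}$ by at most $8(L''^Ta)_u$. By (7) and McDiarmid's inequality, for every $\tilde w$,

$$\mathbb P\big(g_{\tilde w}(X_i)-\mathbb Eg_{\tilde w}\ge\eta\big)\le\exp\big(-\eta^2\max\{N,\nu\}/32\big).\tag{8}$$

*3) Perturbation bound.* Draw $\tilde W_l=W_l+U_l$ from $Q$, and put

$$J(X)=\sum_u\Big((L'^Ta)_u\|\bar X_uU_1\|_2+(L''^Ta)_u\|X_uU_1\|_2\Big).$$

The coefficients sum to one, so $\mathbb E_QJ(X)\le\varsigma\sqrt h$ for every $X$. For $l\ge2$, (12) gives $\mathbb E_Q\|U_l\|_2\le2\varsigma\sqrt h$. By Markov's inequality, for each $i$ the event

$$\sum_{l\ge2}\|U_l\|_2+J(X_i)+\mathbb E_XJ(X)\le\eta\tag{9}$$

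has $Q$-probability at least $1/2$.

The row projection is $1$-Lipschitz and fixes $XW_1$ and $\bar XW_1$. Also, $\|(L'\bar X+L''X)W_1\|_a\le1$. On the event (9), Lemma 1 therefore gives

$$|g_{\tilde w}(X)-G_w(X)|\le4J(X)+4\eta\qquad\text{for all }X.$$

*4) Generalization bound.* Suppose that sample $i$ is typical and memorized. Then (6) gives $G_w(X_i)-\mathbb EG_w\ge40\eta$. On (9), it follows that $g_{\tilde w}(X_i)-\mathbb Eg_{\tilde w}\ge28\eta$. The event in (8) thus has $Q$-probability at least $1/2$.

Apply Lemma 2 with $\lambda=\eta^2\max\{N,\nu\}/64$. With probability at least $1-\delta/2$, for every $w$, the fraction of such samples is at most

$$2\,\frac{D_{\rm KL}(Q\|Q_0)+\ln(2/\delta)}{m\lambda}+2e^{-\lambda}.$$

Since $\lambda\ge c\rho^2N$ and $\lambda\ge c\tau$, substitution in (4) proves the theorem. ∎

### B. Spectral Splitting and Proof of Theorem 2

We use parts (a) and (b) of Theorem 4, whose proofs are independent of this section.

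*1) Splitting.* Put $\varepsilon=\eta/\sigma$, $N=N(\varepsilon)$ and $r=N/2$. Since $\kappa(r)<\varepsilon$, there is a $\pi$ with $\Lambda_r(A_\pi)\le\varepsilon^2$.

Let $\Pi$ project onto the $\lfloor r\rfloor$ leading right singular vectors of $A_\pi$. Set $L'=L\Pi$ and $L''=L(I-\Pi)$. Every remaining squared singular value is at most $\varepsilon^2/r$. Cauchy–Schwarz gives $\|LY\|_a\le\|A_\pi Y\|_F$ for all $Y$, so

$$\|L'\|_a\le\varepsilon,\qquad\|L''Y\|_a\le\varepsilon\sqrt{2/N}\,\|Y\|_F.\tag{10}$$

Independence gives $\mathbb E\Delta\le\sigma\|L'\|_a\le\eta$. By (2), $\Delta$ is $\nu^{-1/2}$-Lipschitz. Hence (1) gives (5).

*2) Generalization bound.* For each layer, take an $(\eta/d)$-net of the unit sphere of the spectral norm. By the volume bound, the product net can be chosen with at most $(1+2d/\eta)^P$ elements. Let $Q_0$ be uniform on it.

For a net element $\tilde w$, (10) shows that $G_{\tilde w}$ is $2\varepsilon\sqrt{2/N}$-Lipschitz. Thus (1) gives

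$$\mathbb P\big(G_{\tilde w}(X_i)-\mathbb EG_{\tilde w}\ge\eta\big)\le e^{-h_0N/16}.\tag{11}$$

Given $w$, choose $\tilde w$ within $\eta/d$ of it in every layer. Lemma 1 and (2) give $|M_{\tilde w}-M_w|\le6\eta$ on all inputs. If sample $i$ is typical and memorized by $w$, then (6), applied to $\tilde w$, gives

$$G_{\tilde w}(X_i)-\mathbb EG_{\tilde w}\ge50\eta-12\eta-10\eta\ge\eta .$$

Apply Lemma 2 to the events in (11), with $Q$ the point mass at $\tilde w$ and $\lambda=h_0N/32$. The divergence is $O(P\ln(2d/\rho))$, and Theorem 4(a) gives $\lambda\ge c\tau$. Together with (4), this proves part (a).

*3) High dimension.* Now let $N=N(\rho/(16\sigma))$, and stack the centered matrices $\Xi_i$. By Lemma 3, the stack has spectral norm at most $4\sigma$ with probability at least $1-e^{-h_0/4}$. On this event, for every normalized $w$, the matrices $Z_i=\Xi_iW_1/(4\sigma)$ satisfy

$$\|Z_i\|_2\le1,\qquad\sum_i\|Z_i\|_F^2\le s_1,\qquad|M_w(X_i)-M_w(\bar X_i)|\le8\sigma\|LZ_i\|_a.$$

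By (3), a deviation of at least $\rho/2$ requires $\|Z_i\|_F^2\ge N$. This happens for at most $s_1/N$ samples. Every other sample with $M_w(X_i)>\rho$ has $M_w(\bar X_i)>\rho/2$.

For such a template, an error on fresh features also requires a deviation of at least $\rho/2$. So either $\|\Xi_i'\|_2>4\sigma$ or $\|Z_i'\|_F^2\ge N$, where primes refer to the fresh copy. The first event has probability at most $e^{-h_0/4}$. By (1),

$$\mathbb E\|Z_i'\|_F^2\le\frac{ns_1}{16h_0}\le\frac{s_1}m,$$

so the second has probability at most $s_1/(mN)$. Adding these contributions proves part (b). ∎

### C. Memorizing Networks and Proof of Theorem 3

The mean features will select the ReLU masks, and the first layer will correlate the training noise with those masks. Put

$$\varepsilon=C\rho/\sigma,\qquad q=\lfloor h/2\rfloor,\qquad t=\lfloor q/N\rfloor,\qquad h'=h_0-q-1.$$

For large $C$, the hypotheses give $h/(6N)\le t\le m$, $tN\le q$ and $h'\ge h_0/2$. Since $N$ is finite, $\varepsilon\le\|L\|_a\le1$, and hence $\rho\le1/C$.

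*1) Templates.* Let $Z_0$ attain (3), and set $Z=2^{-1/2}\big(Z_0\ \ \sqrt{N/n}\,I\big)$. Then $\|Z\|_2\le1$ and $\|Z\|_F^2=N$. Moreover,

$$\zeta_v:=\|(LZ)_v\|_2\ge\sqrt{\frac N{2n}}\,\|L_v\|_2,\qquad\zeta:=\sum_va_v\zeta_v\ge\frac\varepsilon{\sqrt2}.$$

For $i\le t$, let $Y_i=Z\Omega_i/\sqrt q$, where the $\Omega_i$ are independent standard Gaussian matrices with $q$ columns. Stack the $Y_i$ into $Y$. By (12), $\mathbb E\|Y\|_2\le1+\sqrt{tN/q}\le2$. Gaussian concentration then gives $\mathbb P(\|Y\|_2>3)\le e^{-q/2}$.

All labels equal $1$. The feature matrices are

$$X_i=\big(Y_i/6\ \ \ \mathbf 0\ \ \ \Xi_i\big)\quad(i\le t),\qquad X_i=\big(0\ \ \ \mathbf 1\ \ \ 0\big)\quad(i>t),$$

with blocks of $q$, $1$ and $h'$ columns. The rows of the $\Xi_i$ are independent of each other and of $Y$, and uniform on the sphere of radius $\sigma/2$. For every fixed $Y$ with $\|Y\|_2\le3$, these are valid $\sigma$-spread templates. We fix $Y$ at the end.

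*2) Weights.* Stack the $\Xi_i$ into $\Xi$. Put $V=\Xi^TY/(12\sigma)$ and $e=\mathbf 1_q/\sqrt q$. Define

$$W_1=\begin{pmatrix}I_q&I_q\\e^T&-e^T\\V&-V\end{pmatrix},\qquad W_2=\dots=W_{d-1}=I_{2q},\qquad W_d=\begin{pmatrix}e&0\\0&e\end{pmatrix}.$$

Let $\mathcal E$ be the event that $\|Y\|_2\le3$ and $\|V\|_2\le1$. Lemma 3 gives $\mathbb P(\mathcal E^c)\le e^{-q/2}+e^{-h_0/4}$. On $\mathcal E$ we have $\|W_1\|_2\le3$, and all other layers have norm one.

Since $L$ and $H_1$ are nonnegative, all ReLUs after the first act as the identity. Thus $f_w^T=(\omega/n)\,a^TH_1W_d$. On $\mathcal E$, each sample $i>t$ has normalized margin $1/\|W_1\|_2>\rho$.

For $i\le t$, negating the noise swaps the two outputs. Fresh noise is symmetric, so each of these templates has error probability at least $1/2$. Hence $\mathcal L_0(f_w)\ge t/(2m)$.

*3) Training margins.* Let $\Gamma=4\Xi\Xi^T/\sigma^2-I$. This symmetric matrix has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/h'$. Therefore, for every fixed matrix $F$,

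$$\mathbb E\langle F,\Gamma\rangle^2\le2\|F\|_F^2/h'.\tag{$*$}$$

Fix $i\le t$, and let $R_i$ be the $i$-th block of $\Gamma Y$. Then $\Xi_iV=\frac\sigma{48}(Y_i+R_i)$. Write

$$y_{vj}=(LY_i)_{vj},\qquad r_{vj}=(LR_i)_{vj},\qquad z_{vj}=\frac\sigma{48}(y_{vj}+r_{vj}).$$

Rows with $L_v=0$ contribute nothing and are omitted. We have

$$\|W_1\|_2\,M_w(X_i)=\frac1{\sqrt q}\sum_{v,j}a_v\Big(\phi\big(\tfrac{y_{vj}}6+z_{vj}\big)-\phi\big(\tfrac{y_{vj}}6-z_{vj}\big)\Big).$$

Consider one term and drop the indices. If $\sigma|r|\le|y|$, then $|z|\le|y|/6$, and the bracket equals $2z\,\mathbb 1\{y>0\}$. Otherwise, both the bracket and that expression lie between $0$ and $2z$. They then differ by at most

$$2|z|\le\frac\sigma{12}|r|\le\frac\sigma{12}|r|^{3/2}\Big(\frac\sigma{|y|}\Big)^{1/2}.$$

It follows that $\|W_1\|_2M_w(X_i)\ge\frac\sigma{24}(I_1+I_2-2I_3)$, where

$$I_1=\sum_{v,j}\frac{a_v\phi(y_{vj})}{\sqrt q},\qquad I_2=\sum_{v,j}\frac{a_vr_{vj}\mathbb 1\{y_{vj}>0\}}{\sqrt q},\qquad I_3=\sum_{v,j}\frac{a_v|r_{vj}|^{3/2}}{\sqrt q}\Big(\frac\sigma{|y_{vj}|}\Big)^{1/2}.$$

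We estimate these three terms in turn.

- **First term.** We have $y_{vj}\sim\mathcal N(0,\zeta_v^2/q)$, so $\mathbb EI_1=\zeta/\sqrt{2\pi}$. The $q$ columns contribute independently, each with $L^2$ norm at most $\zeta/q$. Thus $\operatorname{Var}I_1\le\zeta^2/q$.

- **Second term.** We can write $I_2=\langle F_i,R_i\rangle$, where $F_i$ depends only on $Y$ and $0\le(F_i)_{uj}\le p_u/\sqrt q$. Given $Y$ with $\|Y\|_2\le3$, inequality $(*)$ yields
$$\mathbb E[I_2^2\mid Y]\le\frac{2\|F_iY^T\|_F^2}{h'}\le\frac{18}{\nu h'}\le\frac{72\,\zeta^2}{C^2}.$$
The last step uses $h_0\rho^2\nu/\sigma^2\ge1$.

- **Third term.** For the same $Y$, $(*)$ gives $\mathbb E[r_{vj}^2\mid Y]\le18\|L_v\|_2^2/h'\le36n\zeta_v^2/(Nh')$. A standard Gaussian $g$ has $\mathbb E|g|^{-1/2}<2$. Applying Jensen's inequality conditionally and then averaging over $Y$,
$$\mathbb E\big[I_3\,\mathbb 1\{\|Y\|_2\le3\}\big]\le2\zeta\Big(\frac{36\,\sigma^{2/3}nq}{Nh'}\Big)^{3/4}\le2\zeta\Big(\frac{36}C\Big)^{3/4}.$$

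*4) Generalization gap.* Call $i\le t$ *good* if $I_1\ge0.3\zeta$, $|I_2|\le0.1\zeta$ and $I_3\le0.05\zeta$. Take $C$ large. On $\mathcal E$, every good sample satisfies

$$M_w(X_i)\ge\frac{\sigma\zeta}{720}\ge\frac{C\rho}{720\sqrt2}>\rho.$$

By the inequalities of Chebyshev and Markov, the probability that $\|Y\|_2\le3$ and a given $i$ is not good is at most $0.01$. Also, $\mathbb P(\mathcal E^c)\le0.01$. By Markov's inequality again, with probability at least $0.95$, $\mathcal E$ holds and at most $t/4$ samples are not good.

Fix a value of $Y$ for which this event has conditional probability at least $0.95$. Necessarily $\|Y\|_2\le3$. On the event, $\hat{\mathcal L}_\rho(f_w)\le t/(4m)$, so the gap is at least $t/(4m)\ge h/(24mN)$. ∎

### D. Evaluation of the Cost and Proof of Theorem 4

*1) Spatial form.* Inequality (2) gives $N(\varepsilon)\ge\nu\varepsilon^2$. The single column $Z=\varepsilon\nu p$ has $\|LZ\|_a=\varepsilon$ and squared norm $\nu\varepsilon^2$. It is feasible when $\varepsilon\le\nu^{-1/2}$, which proves equality in that range. Finally, $\|Z\|_2\le1$ implies $\|LZ\|_a\le\|L\|_a$, with equality at $Z=I$.

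*2) Spectral form.* For $x_v\ge0$, Cauchy–Schwarz and its equality case give $(\sum_va_vx_v)^2=\inf_\pi\sum_va_v^2x_v^2/\pi_v$. Therefore

$$\max_{\|Z\|_2\le1,\ \|Z\|_F^2\le r}\|LZ\|_a^2=\max_{0\preceq S\preceq I,\ \operatorname{Tr}S\le r}\ \inf_\pi\ \operatorname{Tr}(A_\pi^TA_\pi S).$$

The objective is continuous, linear in $S$ and convex in $\pi$. Both domains are convex, and that of $S$ is compact. Sion's minimax theorem [18] lets us exchange the maximum and the infimum, which gives $\kappa(r)^2$. The formula for $N$ follows from (3).

On a regular graph, $a=\mathbf 1/n$, and the uniform $\pi$ gives $A_\pi=L/\sqrt n$. Hence $\kappa(r)^2\le\Lambda_r(L)/n$.

The maximum defining $\Lambda_r(L)$ is attained by a graph filter $S=\psi(L)$. This filter equals one above a threshold in $|\lambda|$, zero below it, and a constant at the threshold. On a vertex-transitive graph, $L\psi(L)L$ has constant diagonal. For $Z=S^{1/2}$, this gives $\|LZ\|_a^2=\Lambda_r(L)/n$, proving equality.

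*3) Vanilla GCN.* Put $k=d-1$ and $g=D^{-1/2}\mathbf 1$, and let

$$\varphi=D^{-1/2}L^{k-1}\mathbf 1=L_{\rm rw}^{k-1}g.$$

Then $\omega a_v=\sqrt{D_v}\,\varphi_v$. We first show that $\|\varphi\|_2^2\le\omega$.

If $k$ is even, then $\|\varphi\|_2^2\le\mathbf 1^TL^{2k-2}\mathbf 1\le\omega$.

If $k$ is odd, then $0\preceq L^{k-1}\preceq I$. Keeping only the self-loops in one factor of $L^k$, and then symmetrizing, gives

$$\omega\ge\sum_v\frac{\varphi_v}{\sqrt{D_v}}=\sum_{u,v}(L^{k-1})_{uv}\frac{g_u^2+g_v^2}2\ge g^TL^{k-1}g\ge\|L^{k-1}g\|_2^2\ge\sum_vD_v\varphi_v^4.$$

The last step is Jensen's inequality: $(L^{k-1}g)_v=\sqrt{D_v}\,(L_{\rm rw}^{k-1}g^2)_v\ge\sqrt{D_v}\,\varphi_v^2$, where $g^2$ is the entrywise square. Hölder's inequality now yields

$$\|\varphi\|_2^2\le\Big(\sum_vD_v\varphi_v^4\Big)^{1/3}\Big(\sum_v\frac{\varphi_v}{\sqrt{D_v}}\Big)^{2/3}\le\omega .$$

Let $Z$ be feasible in (3), and let $\mathcal U=\{u:\|Z_u\|_2>\varepsilon/2\}$. By (2), the rows outside $\mathcal U$ contribute at most $\varepsilon/2$ to $\|LZ\|_a$. Let $\beta_v$ be the sum of $1/D_u$ over the nodes $u\in\mathcal U$ equal or adjacent to $v$. Then $\sum_v\beta_v=|\mathcal U|$, and

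$$\frac\varepsilon2\le\|L\Pi_{\mathcal U}Z\|_a\le\|L\Pi_{\mathcal U}\|_a=\frac1\omega\sum_v\varphi_v\sqrt{\beta_v}\le\sqrt{\frac{|\mathcal U|}\omega}.$$

Consequently, $\|Z\|_F^2\ge\varepsilon^2|\mathcal U|/4\ge\varepsilon^4\omega/16$.

It remains to bound $\omega$. Every even power of $L$ dominates, in the positive semidefinite order, the projection onto $D^{1/2}\mathbf 1$. Apply this to $\mathbf 1^TL^k\mathbf 1$ for even $k$, and to $g^TL^{k-1}g$ for odd $k$. Both cases give $\omega\ge n/\bar D$. Also, every $g_u\ge n^{-1/2}$, so $\omega=\sum_v\sqrt{D_v}\,(L_{\rm rw}^kg)_v\ge\sqrt n$.

*4) Random walk GCN.* Here $p$ is the law of a $(d-1)$-step walk from a uniform node. On a star with $n\ge2$, one step changes the mass $x$ at the center to $x/n+(1-x)/2$. This map sends $[0,1/2]$ into $[1/4,1/2]$. Hence $\nu\le16$, and part (a) gives the claim. ∎

## V. Conclusion

For well-spread node noise, a GCN needs about $N$ units of width for each training graph that it memorizes, where $N$ is the cost (3). The propagated constant signal gives this cost at small margins, and a reweighted spectrum gives it in general. Above a constant multiple of $\sigma\|L\|_a$, the bounds do not depend on the width at all.

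Two gaps remain. For arbitrary independent features at fixed depth and margin, the numerator of Theorem 1 can be of order $h^2$, whereas our lower bound has $h$. At constant noise level, that lower bound also requires input dimension of order $hn/N$, and we do not know the exact rate below it.

## VI. Appendix

### A. Useful Lemmas

We use Gordon's bound in the form of [17, Prop. 10.1]. If $\Omega$ is a standard Gaussian matrix with $q$ columns, then

$$\mathbb E\|A\Omega\|_2\le\|A\|_F+\sqrt q\,\|A\|_2.\tag{12}$$

**Lemma 1.** *For arbitrary weights $\tilde w$,*

$$|\Psi_{\tilde w}(Y)-\Psi_{\tilde w}(Y')|\le2\prod_{l\ge2}\|\tilde W_l\|_2\ \|Y-Y'\|_a .$$

*If $w$ is normalized and $\sum_{l\ge2}\|\tilde W_l-W_l\|_2\le\eta\le1/2$, then $\prod_{l\ge2}\|\tilde W_l\|_2\le2$ and*

$$|\Psi_{\tilde w}(Y)-\Psi_w(Y)|\le4\eta\|Y\|_a.$$

*Proof.* Let $\mathbf r(H)$ be the vector of row norms of $H$. Since $L$ is nonnegative and $\phi$ is $1$-Lipschitz, we have entrywise

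$$\mathbf r\big(\phi(LHW)-\phi(LH'W)\big)\le\|W\|_2\,L\,\mathbf r(H-H'),$$

$$\mathbf r\big(\phi(LH(W+U))-\phi(LHW)\big)\le\|U\|_2\,L\,\mathbf r(H).$$

Iterate the first inequality and apply the readout. The margin is $2$-Lipschitz in the output, and $\mathbf 1^TL^{d-2}=\omega a^T$. This proves the first claim.

For the second claim, put $U_l=\tilde W_l-W_l$ and replace the layers one at a time. Bound each replacement by the second inequality, and use the first with $H'=0$ to bound the activations. The errors telescope to

$$2\Big(\prod_{l\ge2}(1+\|U_l\|_2)-1\Big)\|Y\|_a\le2(e^\eta-1)\|Y\|_a.$$

Finally, $e^\eta\le1+2\eta\le2$. ∎

**Lemma 2.** *Let $\lambda\ge1$. For each parameter $\theta$, let $E_i(\theta)$ be an event determined by $X_i$, with probability at most $e^{-2\lambda}$. Fix a prior $Q_0$. With probability at least $1-\delta$, every distribution $Q$ on parameters satisfies*

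$$\frac1m\sum_iQ\{\theta:E_i(\theta)\text{ occurs}\}\le\frac{D_{\rm KL}(Q\|Q_0)+\ln(1/\delta)}{m\lambda}+e^{-\lambda}.$$

*Proof.* This is the standard PAC-Bayesian change of measure. Let $F(\theta)$ count the events that occur. By independence,

$$\mathbb Ee^{\lambda F(\theta)}\le(1+e^{-\lambda})^m\le\exp(me^{-\lambda}).$$

By Markov's inequality, with probability at least $1-\delta$,

$$\ln\mathbb E_{Q_0}e^{\lambda F}\le me^{-\lambda}+\ln(1/\delta).$$

The Donsker–Varadhan inequality $\lambda\,\mathbb E_QF\le D_{\rm KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^{\lambda F}$ completes the proof. ∎

**Lemma 3.** *Let $\Xi$ have independent centered $\sigma$-spread rows, with $B=1$. For every fixed $Y$ of rank at most $h_0/7$,*

$$\mathbb P\big(\|\Xi^TY\|_2>4\sigma\|Y\|_2\big)\le e^{-h_0/4}.$$

*Proof.* For a unit vector $\theta$, the function $\|\Xi^T\theta\|_2$ is $1$-Lipschitz and has mean at most $\sigma$. By (1), it exceeds $2\sigma$ with probability at most $e^{-h_0/2}$.

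The unit sphere of the column space of $Y$ has a $1/2$-net of size at most $5^{h_0/7}\le e^{h_0/4}$. The supremum over the sphere is at most twice the maximum over this net. A union bound proves the claim. ∎
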